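\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{2\to2}}
\newcommand{\pb}{\bar p}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}

\begin{document}

\begin{center}
{\LARGE The Price of Unknown Sampling Probabilities in\\[2mm] Change-Point Detection for Dynamic Networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The links of a network are seldom missing at a uniform, known rate. We study the detection of a change in a sequence of $T$ networks with $n$ nodes and expected degrees at most $\kappa$, when each link is sampled with its own unknown probability. Existing optimality results in this setting measure the change after multiplying it by these probabilities. We find, up to constants, the minimax detection boundary for the operator norm of the change itself. Unknown probabilities create a curse of dimensionality. If they lie in $[1/2,1]$, the usual rate $(\kappa/T)^{1/2}$ is multiplied by $(\log n+n/(\kappa T))^{1/4}$, and a change of the same order as the network requires about $n^{1/3}/\kappa$ snapshots. The Matrix CUSUM test needs at least $n/\kappa$. We attain the boundary with a polynomial-time test that has no tuning parameter. When the positions of the missing links are recorded, we show that the curse persists until every link is sampled about $\log n$ times.
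\end{abstract}

\section{Introduction}

Communication, transport and biological networks are monitored over time in order to notice when their structure changes. The data are a sequence of large sparse graphs, and the first statistical task is to test whether the distribution of these graphs has a change-point.

The graphs are usually incomplete, and unevenly so. Some pairs of individuals answer a survey more readily than others, some connections are easier to crawl, and some interactions are harder to measure. The analyst may have an idea of the range of the sampling probabilities. She rarely knows the probability of each link.

If the sampling mechanism does not vary in time, it cannot cause a false alarm. It is therefore tempting to run a standard test on the observed graphs, and to expect that sampling probabilities between $1/2$ and $1$ cost only a constant factor. We show that they can cost a power of the number of nodes. We determine this cost and construct a test that pays no more.

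\subsection{Contributions and comparison with previous results}

Our question is the following: {\it how large must a change in a network be in order to be detectable through an unknown sampling mechanism?}

For fully observed graphs, \citet{GGCL} obtain two-sample separation rates in the Frobenius and operator norms under an entrywise bound on the connection probabilities. Other entrywise norms are treated by \citet{CSDB} and \citet{Dan}, and change-point localization by \citet{WYR}.

The closest work is that of \citet{EK}, whose model we use. Let $\Delta$ be the jump of the connection probability matrix and $\Pi$ the matrix of sampling probabilities. They prove that the Matrix CUSUM test is minimax rate-optimal when the change is measured by $\op{\Pi\odot\Delta}$, where $\odot$ is the entrywise product. This answers our question when $\Pi$ is constant. For general $\Pi$ they pass to $\op\Delta$ at the cost of the factor $\sqrt{\operatorname{rank}(\Pi\odot\Delta)}/\min\Pi_{ij}$. This factor can be of order $\sqrt n$, and no matching lower bound is given.

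\citet{XDY} study online detection for low-rank networks with sampling probabilities in an interval $[p,\pb]$. Their sufficient condition involves the rank and the factor $\pb/p^2$, while their lower bound concerns homogeneous sampling. For vectors with heterogeneous missingness, \citet{FWS} state their guarantees in terms of a change weighted by the observation rates. To our knowledge, the detection boundary for $\op\Delta$ under unknown non-uniform sampling has not been determined before.

Our contributions are as follows.
\begin{enumerate}
\item[1)] We find this boundary up to constants, including the power of the logarithm, as a function of $n$, $T$, the sparsity, the location of the change and both ends of the interval $[p,\pb]$ (Theorems~\ref{th:upper} and~\ref{th:lower}). There is no assumption on the rank.
\item[2)] We show that the Matrix CUSUM test is polynomially suboptimal for this problem. We give an optimal test that requires neither the sparsity nor $p$ and $\pb$, and extend it to an unknown location (Theorem~\ref{th:unknown}).
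\item[3)] When the positions of the missing links are recorded, we locate the transition to the rate for known $\Pi$. It occurs at $pT\asymp\log n$ (Theorem~\ref{th:recorded}).
\end{enumerate}

Several of our tools come from earlier work. Products of differences from two half-samples are used by \citet{GGCL}. Comparing the two ends of the series over a dyadic grid follows \citet{LGS}. Hiding a signal behind frequent symbols, and discounting such symbols by their counts, are ideas from closeness testing of discrete distributions \citep{Batu,CDVV,DK}. One of our priors is a variant of the planted submatrix of \citet{BI}. Our use of Chebyshev polynomials and moment matching is modeled on \citet{WY}. That a known sampling design can be indispensable in high dimension was stressed, for estimation, by \citet{RR}. The main new tool is inequality~\eqref{eq:twostep}, a variant of Schur's test. It controls the operator norm of a nonnegative signal by $n$ statistics computed on two-step neighborhoods of the observed graph, with no logarithmic loss.

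Section~\ref{sec:model} describes the model and Section~\ref{sec:main} contains the main results. Section~\ref{sec:recorded} treats recorded missing links. The proofs are completed in the appendices.

\subsection{Notation}

Matrices are symmetric, of size $n\ge3$, with zero diagonal. Their entries are indexed by links $e=\{i,j\}$, and $\sum_e$ runs over unordered pairs. We write $\op M$ for the operator norm, $\|M\|_F$ for the Frobenius norm, $\|M\|_\infty=\max_e|M_e|$ and $\|M\|_{1,\infty}=\max_i\sum_j|M_{ij}|$. The matrices $|M|$ and $M_-$ are the entrywise absolute value and negative part, so that $|M|=M+2M_-$. We put $L=\log n$.

We fix error levels $\alpha,\beta>0$ with $\alpha+\beta<1$ and a number $\delta\in(0,1/2)$. Positive constants $c,C$, the constants implicit in $\lesssim$ and $\asymp$, and the meaning of ``$n$ large'' depend only on $\alpha,\beta,\delta$.

\section{Modeling dynamic networks with unevenly missing links}\label{sec:model}

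Let $T\ge8$. The network at time $t\le T$ has adjacency matrix $A^t$, and $\Omega^t$ indicates the links sampled at that time. The variables
\[
A^t_e\sim\mathrm{Bernoulli}(\Theta^t_e),\qquad \Omega^t_e\sim\mathrm{Bernoulli}(\Pi_e)
\]
are all independent. We observe $Y^t=\Omega^t\odot A^t$. Thus a missing link looks like an absent edge, as in \citet{EK}. In Section~\ref{sec:recorded} we also observe $\Omega^t$.

Sparsity is expressed by a bound on the expected degrees, and the sampling probabilities are arbitrary within an interval:
\begin{equation}\label{eq:class}
\|\Theta^t\|_{1,\infty}\le\kappa,\qquad 0<p\le\Pi_e\le\pb\le1 .
\end{equation}
Both $\Theta^t$ and $\Pi$ are unknown. We measure the unevenness of the sampling by
\[
\gamma=\pb/p-1 .
\]

\section{Change-point detection problem}\label{sec:main}

The connection probability matrix equals $\Theta^a$ up to a time $\tau\in\{2,\dots,T-2\}$ and $\Theta^b$ afterwards. Put
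\[
\Delta=\Theta^a-\Theta^b,\qquad q=\sqrt{\frac\tau T\Bigl(1-\frac\tau T\Bigr)},\qquad m=\tau\wedge(T-\tau),\qquad d=m\kappa\pb .
\]
The number $d$ bounds the expected number of edges seen at a node on the shorter side of the change. Within the class~\eqref{eq:class} we test
\[
\mathrm H_0:\ \Delta=0\qquad\text{against}\qquad \mathrm H_1:\ q\op\Delta\ge\cR .
\]

\subsection{Spectral and repeated-edge statistics}

The law of the data depends only on $P=\Pi\odot\Theta^a$ and $Q=\Pi\odot\Theta^b$. Let $M=P-Q$. Since $\pb\Delta_e=M_e+(\pb/\Pi_e-1)M_e$, we have
\begin{equation}\label{eq:reduction}
\pb\op\Delta\le\op M+\gamma\op{\,|M|\,}.
\end{equation}
A spectral statistic sees the first term. The second can be much larger, because uneven sampling can make the positive and negative entries of $M$ cancel. To see it we use edges that appear repeatedly on the same side of the change.

Fix an integer $1\le h\le T/8$ and let $D^s=Y^s-Y^{T+1-s}$. Define
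\[
X=\sum_{s=1}^hD^s,\qquad S=\sum_{s=1}^h|D^s|,\qquad Z_e=\frac{X_e}{\sqrt{S_e\vee1}} .
\]
Define $X',S',Z'$ in the same way from $D^{h+1},\dots,D^{2h}$. For a matrix of weights $\omega$, the spectral rejection event is
\[
\cS(\omega,x)=\Bigl\{\op{\omega\odot X}>4\|\omega\odot\omega\odot S\|_{1,\infty}^{1/2}+21\bigl(x\|\omega\odot\omega\odot S\|_\infty\bigr)^{1/2}\Bigr\}.
\]
For weights $a_e\ge0$, let
\[
U(a)=\sum_ea_eZ_eZ'_e,\qquad V(a)=\sum_ea_e^2\one_{\{S_eS'_e>0\}},\qquad
\cQ(a,x)=\Bigl\{U(a)>\sqrt{2xV(a)}+x\|a\|_\infty\Bigr\}.
\]

We compute the weights from the snapshots not used so far. Let
\[
N=\sum_{t=2h+1}^{T-2h}Y^t,\qquad\theta=\frac h{T-4h}.
\]
The {\it global weights} $a^0_e=\one_{\{N_e=0\}}$ select the links on which no edge was seen. The remaining links are examined locally. For each node $v\in\{1,\dots,n\}$ put
\[
t^v_{jk}=\sqrt{N_{vj}/N_{jk}}\ \text{ if }N_{jk}\ge1,\qquad t^v_{jk}=0\ \text{ otherwise},\qquad K_v=\frac\theta{\sqrt L}\sum_jN_{vj},
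\]
and define the {\it local weights}
\[
a^v_{jk}=(1+\theta N_{jk})\bigl[(t^v_{jk}\wedge K_v)+(t^v_{kj}\wedge K_v)\bigr].
\]
With $x_0=\log(3/\alpha)$ and $x=\log(3n/\alpha)$, the test $\psi_{h,\alpha}$ rejects $\mathrm H_0$ on the event
\begin{equation}\label{eq:test}
\cS(\one,x)\ \cup\ \cQ(a^0,x_0)\ \cup\ \bigcup_{v=1}^n\cQ(a^v,x),
\end{equation}
where $\one$ denotes unit weights. The test does not involve $\kappa$, $p$ or $\pb$. It requires one operator norm and $O(n^2T+n^3)$ further operations.

\subsection{The minimax detection boundary}

\begin{definition}
A test has level $\alpha$ if it rejects with probability at most $\alpha$ for all parameters in~\eqref{eq:class} satisfying $\mathrm H_0$. The detection boundary $\cR^*_{n,\tau}$ is the infimum of those $\cR>0$ for which some test of level $\alpha$ rejects with probability at least $1-\beta$ for all parameters in~\eqref{eq:class} satisfying $\mathrm H_1$.
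\end{definition}

Since $\op\Delta\le2\kappa$, we always have $\cR^*_{n,\tau}\le2\kappa q$. A boundary of order $\kappa q$ means that even changes comparable to the whole network can go undetected. Our rates are expressed through
\[
\varphi_0=\Bigl(\frac\kappa{\pb T}\Bigr)^{1/2},\qquad \Lambda=\frac n{\kappa(1+\pb T)},\qquad\Gamma=(\log n+\Lambda)^{1/4}.
\]
Because $m/2\le Tq^2\le m$, we have $\varphi_0\asymp\kappa q/\sqrt d$.

\subsection{Detection at a given location}

Let $\mathcal H$ be the set of powers of two $1,2,4,\dots$ not exceeding $T/8$. Let $h_\tau$ be the largest $h\in\mathcal H$ with $2h\le m$. Then $m/8\le h_\tau\le m/2$.

\begin{theorem}\label{th:upper}
The test $\psi_{h_\tau,\alpha}$ has level $\alpha$. If $\kappa\ge\log n$ and $d\ge\log^2n$, it rejects with probability at least $1-\beta$ whenever
\begin{equation}\label{eq:upper}
q\op\Delta\ge C\bigl[\varphi_0+\gamma\,(\kappa q\wedge\Gamma\varphi_0)\bigr].
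\end{equation}
\end{theorem}

\begin{proof}
The level follows from Lemma~\ref{lem:level} and a union bound. The test is invariant under time reversal, so we may assume $\tau\le T/2$. By Lemmas~\ref{lem:spectral} and~\ref{lem:negative}, it has the required power unless both
\[
\op M\lesssim\frac{\sqrt d}m\qquad\text{and}\qquad\op{M_-}\lesssim\frac{\sqrt d}m\,(L+x_0\Lambda)^{1/4}.
\]
In that case $|M|=M+2M_-$ gives $\op{\,|M|\,}\lesssim\Gamma\sqrt d/m$. We also have $\op{\,|M|\,}\le2\kappa\pb$. Inserting these bounds in~\eqref{eq:reduction} and using $\sqrt d/(m\pb)=\kappa/\sqrt d$ contradicts~\eqref{eq:upper} for $C$ large.
\end{proof}

The next theorem shows that no part of~\eqref{eq:upper} can be improved.

\begin{theorem}\label{th:lower}
Assume that $\kappa\ge\log n$ and $\max\{\kappa\pb/p,\,(\pb/p)^3\}\le n^{1-\delta}$. Then, for $n$ large,
\[
\cR^*_{n,\tau}\ge c\,\Bigl\{\kappa q\wedge\bigl[\varphi_0+\gamma\,(\kappa q\wedge\Gamma\varphi_0)\bigr]\Bigr\}.
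\]
\end{theorem}

The term $\varphi_0$ comes from the usual rank-one prior. For the other terms we perturb the observed probabilities by independent random signs, and give the smaller sampling probability to the links with positive sign. The observed change then has mean zero, while the true change has a positive mean and a large operator norm. Only repeated edges can reveal it. We obtain the term $\log n$ by hiding the change in one of many communities. We obtain the term $\Lambda$ by adding a sparse random set of busy links, which never change and whose repeated edges drown the informative ones.

\begin{corollary}[{\bf Minimax separation rate}]\label{cor:rate}
Under the assumptions of Theorems~\ref{th:upper} and~\ref{th:lower},
\[
\cR^*_{n,\tau}\asymp\kappa q\wedge\bigl[\varphi_0+\gamma\,(\kappa q\wedge\Gamma\varphi_0)\bigr].
\]
In particular, if $[p,\pb]=[1/2,1]$ and $\delta\le\tau/T\le1-\delta$, then
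\[
\cR^*_{n,\tau}\asymp\kappa\wedge\biggl[\Bigl(\frac\kappa T\Bigr)^{1/2}(\log n)^{1/4}+\frac{(n\kappa)^{1/4}}{T^{3/4}}\biggr].
\]
\end{corollary}

In this special case a change with $\op\Delta=\eps\kappa$, for $\eps$ below a small constant, requires
\[
T\asymp\frac{\sqrt{\log n}}{\kappa\eps^2}+\frac{n^{1/3}}{\kappa\eps^{4/3}}
\]
snapshots. The corresponding expression for uniform sampling is $1/(\kappa\eps^2)$.

\begin{remark}
If $\Pi$ is known, keeping each observed edge with probability $p/\Pi_e$ makes the sampling uniform. The case $\gamma=0$ then gives the rate $(\kappa/(pT))^{1/2}$, in agreement with the theorems of \citet{EK} for observed degree $p\kappa$. The additional cost is therefore due to not knowing $\Pi$. When $\gamma\ge1$ and the boundary is below $\kappa q$, this cost is a factor of order $\Gamma(\pb/p)^{1/2}$. When $\Gamma\varphi_0\le\kappa q$, uneven sampling costs only a constant if $\gamma\lesssim1/\Gamma$. For fixed $T$ this asks the probabilities to agree to relative precision $(\kappa/n)^{1/4}$.
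\end{remark}

\noindent{\bf Example.} Let $[p,\pb]=[1/2,1]$, $\kappa\le n$ and $\rho=\kappa/(8n)$. For $n$ large there is a sign matrix $\zeta$ with $\op\zeta\le3\sqrt n$ and $\sum_e\zeta_e\ge0$. Put $Q_e=\rho$ and $P_e=\rho(1+\zeta_e)$. Let $\Pi_e=1/2$ if $\zeta_e=1$, and $\Pi_e=1$ otherwise. At least half of the entries $\Delta_e$ equal $2\rho$ and the others equal $-\rho$, so $\op\Delta\ge\kappa/32$.

The mean of the Matrix CUSUM statistic has norm at most $\sqrt T\op M/2\le\kappa\sqrt{T/n}$. For this class, the threshold of \citet{EK} is $2\sqrt2(1+\epsilon)\sqrt\kappa+C_\epsilon\log(2n/\alpha)$. The expected observed degrees are at most $\kappa/4$, so their concentration lemma keeps the noise at least $\sqrt{2\kappa}$ below this threshold with probability $1-\alpha$. Hence their test has power at most $\alpha$ for all $T\le n/\kappa$. For $\tau=T/2$ and $\kappa\ge\log n$, our test detects this change once $T\ge Cn^{1/3}/\kappa$.

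\begin{remark}
Theorem~\ref{th:lower} places no restriction on the rank of the change. When $\Pi\odot\Delta$ has small rank, the guarantee of \citet{EK} can be better than~\eqref{eq:upper}. Our test retains that guarantee up to constants, by Lemma~\ref{lem:spectral}. We do not determine the boundary under a rank constraint.
\end{remark}

\subsection{Detection at an unknown location}

For $h\in\mathcal H$ let $j_h=\lfloor\log_2(T/(4h))\rfloor$ and $\alpha_h=\alpha/(2j_h^2)$. Define $\psi=\max_{h\in\mathcal H}\psi_{h,\alpha_h}$.

\begin{theorem}\label{th:unknown}
The test $\psi$ has level $\alpha$. Assume $\kappa\ge\log n$ and $\log T\le n$. For every $\tau$ with $d\ge\log^2n$, it rejects with probability at least $1-\beta$ whenever~\eqref{eq:upper} holds with $\Gamma$ replaced by
\[
\bigl(\log n+\Lambda\log\log(8T/m)\bigr)^{1/4}.
\]
\end{theorem}

\begin{proof}
The $j_h$ are distinct positive integers, so $\sum_h\alpha_h\le\alpha$. For $h=h_\tau$ the parameters of $\psi_{h,\alpha_h}$ satisfy $x_0\lesssim\log\log(8T/m)$ and $x\lesssim L$. The proof of Theorem~\ref{th:upper} applies with these values.
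\end{proof}

Theorem~\ref{th:lower} also bounds tests that do not know $\tau$. Thus $\psi$ is rate-optimal when $\tau/T$ is bounded away from $0$ and $1$. Elsewhere it loses at most the fourth root of an iterated logarithm.

\section{Testing the change when the missing links are recorded}\label{sec:recorded}

Suppose now that we observe $(\Omega^t,Y^t)$ for all $t$, and that $\Pi_e\in[p,1]$ with $p$ given. Let $\cR^{\rm rec}_{n,\tau}$ be the resulting detection boundary. One can now try to estimate $1/\Pi_e$ and reweight the data. The outcome depends on
\[
z=pT,
\]
the smallest expected number of times a link is sampled.

\begin{theorem}\label{th:recorded}
Assume that $n^\delta\le\kappa\le n^{1-\delta}$, $\delta\le\tau/T\le1-\delta$ and $T\ge\log n$. Put $C_*=24/\delta$ and
\[
\varphi(z)=\kappa\wedge\frac{(n\kappa)^{1/4}}z .
\]
For $n$ large, the following statements hold.
\begin{enumerate}
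\item[(i)] If $z\ge C_*\log n$, then $\cR^{\rm rec}_{n,\tau}\asymp(\kappa/z)^{1/2}$.
\item[(ii)] If $z<C_*\log n$, then
\[
c\,e^{-C\sqrt{z\log n}}\,\varphi(z)\le\cR^{\rm rec}_{n,\tau}\le C\,e^{-c\sqrt{z\log n}}\,\varphi(z).
\]
\end{enumerate}
The upper bounds are attained in polynomial time.
\end{theorem}

There are three regimes. For $z\le1/\log n$ the boundary is of exact order $\varphi(z)$. For $1/\log n\le z<C_*\log n$ it falls below $\varphi(z)$ by a factor exponential in $\sqrt{z\log n}$; we do not identify the constant in this exponent. For $z\ge C_*\log n$ we recover the rate for known $\Pi$. In particular, if $1\le z\le c\log n$ with $c$ small, the boundary exceeds the rate for known $\Pi$ by a power of $n$. This holds even when $z\to\infty$, so that almost every link is sampled many times on both sides of the change.

\begin{thebibliography}{99}\small
\bibitem[Bandeira and van Handel(2016)]{BvH} Bandeira, A.~S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. {\it Ann. Probab.}, 44:2479--2506.
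\bibitem[Batu et~al.(2013)]{Batu} Batu, T., Fortnow, L., Rubinfeld, R., Smith, W.~D. and White, P. (2013). Testing closeness of discrete distributions. {\it J. ACM}, 60(1).
\bibitem[Boucheron et~al.(2013)]{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\bibitem[Butucea and Ingster(2013)]{BI} Butucea, C. and Ingster, Yu.~I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. {\it Bernoulli}, 19:2652--2688.
\bibitem[Chan et~al.(2014)]{CDVV} Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. In {\it Proc. SODA}.
\bibitem[Chatterjee et~al.(2023)]{CSDB} Chatterjee, S., Saha, D., Dan, S. and Bhattacharya, B.~B. (2023). Two-sample tests for inhomogeneous random graphs in $L_r$ norm: optimality and asymptotics. In {\it Proc. AISTATS}.
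\bibitem[Dan(2026)]{Dan} Dan, S. (2026). Two-sample testing for inhomogeneous random graphs in non-integral $L_r$ norms. arXiv:2609.33968.
\bibitem[Diakonikolas and Kane(2016)]{DK} Diakonikolas, I. and Kane, D.~M. (2016). A new approach for testing properties of discrete distributions. In {\it Proc. FOCS}.
\bibitem[Enikeeva and Klopp(2021)]{EK} Enikeeva, F. and Klopp, O. (2021). Change-point detection in dynamic networks with missing links. arXiv:2106.14470.
\bibitem[Follain et~al.(2022)]{FWS} Follain, B., Wang, T. and Samworth, R.~J. (2022). High-dimensional changepoint estimation with heterogeneous missingness. {\it J. R. Stat. Soc. B}, 84:1023--1055.
\bibitem[Ghoshdastidar et~al.(2020)]{GGCL} Ghoshdastidar, D., Gutzeit, M., Carpentier, A. and von Luxburg, U. (2020). Two-sample hypothesis testing for inhomogeneous random graphs. {\it Ann. Statist.}, 48:2208--2229.
\bibitem[Liu et~al.(2021)]{LGS} Liu, H., Gao, C. and Samworth, R.~J. (2021). Minimax rates in sparse, high-dimensional change point detection. {\it Ann. Statist.}, 49:1081--1112.
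\bibitem[Robins and Ritov(1997)]{RR} Robins, J.~M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. {\it Stat. Med.}, 16:285--319.
\bibitem[Timan(1963)]{Timan} Timan, A.~F. (1963). {\it Theory of Approximation of Functions of a Real Variable}. Pergamon Press.
\bibitem[Wang et~al.(2021)]{WYR} Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal change point detection and localization in sparse dynamic networks. {\it Ann. Statist.}, 49:203--232.
\bibitem[Wu and Yang(2019)]{WY} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Statist.}, 47:857--883.
\bibitem[Xu et~al.(2023)]{XDY} Xu, H., Dubey, P. and Yu, Y. (2023). Online network change point detection with missing values and temporal dependence. arXiv:2110.06450.
\end{thebibliography}

\appendix

\section{Upper bound results}

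\subsection{Type I error}

\begin{lemma}\label{lem:level}
Let $\omega$ and $a$ be independent of $(D^s)_{s\le2h}$. Under $\mathrm H_0$, we have $\P\{\cS(\omega,x)\}\le e^{-x}$ for $x\ge L$, and $\P\{\cQ(a,x)\}\le e^{-x}$ for $x>0$.
\end{lemma}

\begin{proof}
Condition on the weights and on all $|D^s_e|$. The signs of the nonzero $D^s_e$ are then independent and uniform.

Let $G$ have independent entries $G_e\sim\mathcal N(0,\omega_e^2S_e)$. Put $\sigma^2=\|\omega\odot\omega\odot S\|_{1,\infty}$, $\sigma_*^2=\|\omega\odot\omega\odot S\|_\infty$ and $c_0=\sqrt{\pi/2}$. Multiply each sign by the modulus of an independent standard Gaussian variable. Jensen's inequality and Gaussian concentration give, for $t>0$,
\[
\E e^{t\op{\omega\odot X}}\le\E e^{tc_0\op G}\le\exp\bigl(tc_0\E\op G+t^2c_0^2\sigma_*^2\bigr).
\]
Hence $\op{\omega\odot X}\le c_0(\E\op G+2\sigma_*\sqrt x)$ with probability at least $1-e^{-x}$. By Proposition~\ref{pr:BvH}, the right side is at most $4\sigma+21\sigma_*\sqrt x$.

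The variables $Z_e,Z'_e$ are independent and sub-Gaussian with variance factor one. For $0<t<1$,
\[
\log\E e^{tZ_eZ'_e}\le\log\E e^{t^2Z_e^2/2}\le-\tfrac12\log(1-t^2)\le\frac{t^2}{2(1-t)} .
\]
Also $Z_eZ'_e=0$ if $S_eS'_e=0$. So $U(a)$ is sub-gamma with variance factor $V(a)$ and scale $\|a\|_\infty$, and the second bound follows \citep[Section~2.4]{BLM}.
\end{proof}

\subsection{Type II error}

Throughout this subsection $\mu=hM=\E X$.

\begin{lemma}\label{lem:spectral}
Suppose that $h\le m$, $\kappa\ge L$, $h\kappa\pb\ge L^2/8$ and $x\lesssim L$. If $\op\mu\ge C\sqrt{h\kappa\pb}$, then $\P\{\cS(\one,x)\}\ge1-\beta$.
\end{lemma}

\begin{proof}
Take a unit vector $u$ with $|u^\top\mu u|=\op\mu$. We have $\op X\ge|u^\top Xu|$ and $\Var(u^\top Xu)\le2\max_e\Var X_e\le4h\pb$. By Lemma~\ref{lem:sums}, the threshold in $\cS(\one,x)$ has expectation at most
\[
C\sqrt{h\kappa\pb+L}+C\sqrt{L(h\pb+L)}\lesssim\sqrt{h\kappa\pb}.
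\]
The inequalities of Chebyshev and Markov complete the proof.
\end{proof}

From now on $2h\le m$, so that $(Z,S)$ and $(Z',S')$ are independent with the same law. Put
\[
\pi_e=P_e+Q_e-2P_eQ_e,\qquad w_e=1\wedge h\pi_e,\qquad g_e=(\E Z_e)^2,\qquad\bar U(a)=\sum_ea_eg_e .
\]

\begin{lemma}\label{lem:quadratic}
For each link, $g_e\ge\mu_e^2/(1+h\pi_e)$. Moreover, let $a$ be deterministic, let $y\ge1$, and let $W\ge0$ satisfy $\sum_ea_e^2w_e^2\le8\|a\|_\infty\bar U(a)+W$. Then $\P\{\cQ(a,y)\}\ge1-\beta/4$ provided that
\begin{equation}\label{eq:generic}
\bar U(a)>C\bigl(\sqrt{yW}+y\|a\|_\infty\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix a link with $\pi_e>0$ and drop the index. We have $S\sim\mathrm{Bin}(h,\pi)$, $\E(Z\mid S)=(M/\pi)\sqrt S$ with $|M|\le\pi$, and $\Var(Z\mid S)\le\one_{\{S>0\}}$. By H\"older's inequality,
\[
\E\sqrt S\ge\frac{(\E S)^{3/2}}{(\E S^2)^{1/2}}\ge\frac{h\pi}{\sqrt{1+h\pi}},
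\]
which proves the first claim. Next, $\P\{S>0\}\le w$ and $\Var\sqrt S\le\E S\wedge(\Var S/\E S)\le w$. Hence $\Var Z\le2w$ and $\Var(ZZ')\le4w^2+4g$.

It follows that $\E U(a)=\bar U(a)$, and that $\Var U(a)$ and $\E V(a)$ are both at most $C(\|a\|_\infty\bar U(a)+W)$. With probability at least $1-\beta/4$, the difference between $U(a)$ and its threshold is therefore at least
\[
\bar U(a)-C\sqrt{y\bigl(\|a\|_\infty\bar U(a)+W\bigr)}-y\|a\|_\infty .
\]
This is positive if the constant in~\eqref{eq:generic} is large enough.
\end{proof}

\begin{lemma}\label{lem:negative}
Let $\tau\le T/2$ and $h=h_\tau$. Suppose that $\kappa\ge L$, $d\ge L^2$ and $1\le x_0\le x\lesssim L$. If
\[
\op{\mu_-}^2\ge Cd\sqrt{L+x_0\Lambda},
\]
then one of the events $\cQ(a^0,x_0),\cQ(a^1,x),\dots,\cQ(a^n,x)$ occurs with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Write $B=\mu_-$, $\lambda=\E N$ and $\nu=T\kappa\pb$. Then
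\[
\|\lambda\|_{1,\infty}\le\nu,\qquad\|\lambda\|_\infty\le T\pb,\qquad\theta\le1/4,\qquad\theta\nu\le d\le\nu .
\]
Fix a unit vector $u$ with nonnegative coordinates such that $u^\top Bu=\op B$.

\medskip\noindent{\it Step 1. Bounds for one link.}
At least half of the snapshots in $N$ follow the change, so $hQ_e\le2\theta\lambda_e$. Hence $h\pi_e\le4\theta\lambda_e+\mu_e$, and Lemma~\ref{lem:quadratic} gives
\begin{equation}\label{eq:link}
B_e\le2\theta\lambda_e,\qquad B_e^2\le(1+4\theta\lambda_e)g_e .
\end{equation}
If $h\pi_e>8\theta\lambda_e$, then $\mu_e\ge h\pi_e/2$ and so $g_e\ge w_e^2/8$. Otherwise $w_e\le8(1\wedge\theta\lambda_e)$. Conditionally on $N$, Lemma~\ref{lem:quadratic} thus applies to each of our weights $a$, with
\[
W(a)=64\sum_ea_e^2(1\wedge\theta\lambda_e)^2 .
\]

\noindent{\it Step 2. Good links.}
Call $e$ good if $\lambda_e\le(8/\beta)(1+N_e)$. By Lemma~\ref{lem:sums}, a link fails to be good with probability at most $\beta/8$. Let $B^0$ and $B^1$ be the restrictions of $B$ to the good links with $N_e=0$ and with $N_e\ge1$. Apply Markov's inequality to the contribution of the other links to $u^\top Bu$. With probability at least $1-\beta/4$,
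\begin{equation}\label{eq:split}
\tfrac12\op B\le u^\top(B^0+B^1)u\le\|B^0\|_F+\|B^1u\|_2 .
\end{equation}
By~\eqref{eq:link}, every good link satisfies $B_e^2\lesssim(1+\theta N_e)g_e$, and also $B^1_e\lesssim\theta N_e$. In particular $\|B^0\|_F^2\lesssim\bar U(a^0)$.

\medskip\noindent{\it Step 3. The two-step inequality.}
If $B^1_{vj}B^1_{jk}>0$, then $t^v_{jk}t^k_{jv}=1$, and therefore
\[
u_vu_kB^1_{vj}B^1_{jk}\le\tfrac12u_v^2\,t^v_{jk}(B^1_{jk})^2+\tfrac12u_k^2\,t^k_{jv}(B^1_{jv})^2 .
\]
Summing over all $v,j,k$ and exchanging $v$ and $k$ in the last term gives
\begin{equation}\label{eq:twostep}
\|B^1u\|_2^2\le\sum_vu_v^2\sum_{j,k}t^v_{jk}(B^1_{jk})^2 .
\end{equation}
If $K_v=0$, the inner sum vanishes. Otherwise we use $t\le(t\wedge K_v)+t^2/K_v$. By Step~2, the first part contributes at most $C\bar U(a^v)$ to the inner sum. The second contributes at most
\[
\frac{C\theta^2}{K_v}\sum_{j,k}N_{vj}N_{jk}\le C\theta\sqrt L\,\|N\|_{1,\infty}.
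\]
On the event~\eqref{eq:split} we conclude that
\begin{equation}\label{eq:signal}
\op B^2\lesssim\bar U(a^0)+\sum_{v=1}^nu_v^2\,\bar U(a^v)+\theta\sqrt L\,\|N\|_{1,\infty}.
\end{equation}

\noindent{\it Step 4. The noise.}
We use Lemma~\ref{lem:sums} repeatedly. For the global weights,
\[
\E W(a^0)\lesssim\theta^2\sum_e\lambda_e^2\exp(-\lambda_e)\le\theta^2n\nu\,(1\wedge T\pb)\lesssim d^2\Lambda .
\]
For $v\ge1$,
\[
W(a^v)\lesssim\theta^2\sum_{j,k:\,N_{jk}\ge1}N_{vj}\Bigl(\frac{\lambda_{jk}^2}{N_{jk}}+N_{jk}\Bigr).
\]
By independence, a term with $k\ne v$ has expectation at most $3\lambda_{vj}\lambda_{jk}$. A term with $k=v$ has expectation at most $2\lambda_{vj}^2+\lambda_{vj}$. Hence $\E W(a^v)\lesssim\theta^2\nu^2\le d^2$.

Finally, $\|a^v\|_\infty\le2K_v+2\theta\|N\|_\infty$, while
\[
\E\|N\|_{1,\infty}\lesssim\nu,\qquad\E\|N\|_\infty\lesssim T\pb+L\lesssim\nu/L .
\]
So $\E\|a^v\|_\infty\lesssim d/\sqrt L$. Altogether, the variable
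\[
\Xi=\sqrt{x_0W(a^0)}+x_0+\sum_{v=1}^nu_v^2\Bigl(\sqrt{xW(a^v)}+x\|a^v\|_\infty\Bigr)+\theta\sqrt L\,\|N\|_{1,\infty}
\]
satisfies $\E\,\Xi\lesssim d\sqrt{L+x_0\Lambda}$.

\medskip\noindent{\it Step 5. Conclusion.}
With probability at least $1-\beta/2$, both~\eqref{eq:signal} and $\Xi\le4\E\,\Xi/\beta$ hold. On this event one of the pairs $(a^0,x_0),(a^1,x),\dots,(a^n,x)$ satisfies~\eqref{eq:generic}. Otherwise~\eqref{eq:signal} would give $\op B^2\lesssim\Xi$, contrary to the assumption. The first such pair depends only on $N$, which is independent of $(D^s)_{s\le2h}$. Lemma~\ref{lem:quadratic}, applied conditionally on $N$, completes the proof.
\end{proof}

\section{Lower bound results}\label{app:lower}

\subsection{General scheme}

By time reversal we take $\tau=m$. We specify priors on $(\Pi,P,Q)$, from which $\Theta^a_e=P_e/\Pi_e$ and $\Theta^b_e=Q_e/\Pi_e$. Suppose that, with probability $1-o(1)$, one prior yields a null parameter in~\eqref{eq:class} and another yields a parameter in~\eqref{eq:class} with $\op\Delta\ge r$. Suppose also that the two mixtures of the data are within total variation distance $(1-\alpha-\beta)/2$. For $n$ large, every test of level $\alpha$ then has maximal type II error above $\beta$, so $\cR^*_{n,\tau}\ge qr$.

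We use $\mathrm{TV}^2\le H^2\le\chi^2$, where $H^2(G_0,G_1)=\sum(\sqrt{G_0}-\sqrt{G_1})^2$ is subadditive over products.

A {\it perturbed link} has $Q_e=\rho\le1/2$ and $P_e=\rho(1+\eps\zeta_e)$, with $\eps\le1$ and $\zeta_e=\pm1$. Let $\mathcal L_\zeta$ be the likelihood ratio of such a link with respect to $P_e=Q_e=\rho$. Then
\begin{equation}\label{eq:lr}
\E_0\,\mathcal L_\zeta\mathcal L_{\zeta'}=\Bigl(1+\frac{\zeta\zeta'\rho\eps^2}{1-\rho}\Bigr)^m\le e^{s\zeta\zeta'},\qquad s=\frac{m\rho\eps^2}{1-\rho}\le2m\rho\eps^2 .
\end{equation}
Suppose that the entries $\Delta_e$ inside a set of $k\ge2$ nodes are i.i.d., have mean $\bar\Delta>0$ and are bounded in modulus by $\Delta_*$. Evaluating the quadratic form at the indicator of this set and using Chebyshev's inequality, we get
\begin{equation}\label{eq:mean}
\P\bigl\{\op\Delta\ge k\bar\Delta/4\bigr\}\ge1-16\Delta_*^2/(k\bar\Delta)^2 .
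\end{equation}

\subsection{Auxiliary lemma}

For a positive probability vector $r$ on a finite set, write $\|f\|_r^2=\sum_if_i^2/r_i$.

\begin{lemma}\label{lem:taylor}
Let $f_y=f_0+y\dot f$, $0\le y\le2\rho$, be probability vectors with $\|f_y-r\|_r^2\le1/T$. Put $F_y=f_y^{\otimes m}\otimes f_\rho^{\otimes(T-m)}$, and let $\dot F_y$ be its derivative in $y$. For $|t|\le\rho$,
\[
\|F_{\rho+t}-F_\rho-t\dot F_\rho\|_{r^{\otimes T}}\le Cmt^2\|\dot f\|_r^2 .
\]
\end{lemma}

\begin{proof}
The vectors $f_y-r$ and $\dot f$ are orthogonal to the unit vector $r$. Expand $f_y^{\otimes m}$ over the subsets $I$ of positions that carry the factor $f_y-r$, the other factors being $r$. The second derivatives of these terms are mutually orthogonal. For $|I|=j\ge2$ the second derivative has norm at most $j^2\|\dot f\|_r^2\,T^{-(j-2)/2}$, and for $j<2$ it vanishes. Since $\|f_\rho\|_r^{2(T-m)}\le e$,
\[
\|\ddot F_y\|^2_{r^{\otimes T}}\le e\|\dot f\|_r^4\sum_{j\ge2}\frac{m^jj^4}{j!\,T^{j-2}}\lesssim m^2\|\dot f\|_r^4 .
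\]
Taylor's formula gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

It suffices to bound $\cR^*_{n,\tau}/(\kappa q)$ from below, up to a constant, by each of
\[
\eps_1=1\wedge d^{-1/2},\qquad\eps_2=1\wedge\gamma\wedge\gamma L^{1/4}d^{-1/2},\qquad\eps_3=1\wedge\gamma\wedge\gamma\Lambda^{1/4}d^{-1/2}.
\]

\noindent{\it I. A rank-one change.}
This is the prior of \citet{GGCL} and \citet{EK}. Let $\Pi_e=\pb$ and $\rho=\kappa\pb/(2n)$. Under the null, $P_e=Q_e=\rho$. Under the alternative all links are perturbed with $\zeta_{ij}=\xi_i\xi_j$, where the $\xi_i$ are independent uniform signs. The constraints~\eqref{eq:class} hold and $\op\Delta\ge\kappa\eps/4$. By~\eqref{eq:lr},
\[
1+\chi^2\le\E\exp\Bigl\{\frac s2\Bigl(\sum_i\xi_i\Bigr)^2\Bigr\}\le(1-sn)^{-1/2},\qquad sn\le d\eps^2 .
\]
The choice $\eps=c\eps_1$ gives the first bound.

\medskip\noindent{\it II. A change hidden in one community.}
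We may assume $\gamma\ge L^{-1/4}$, since otherwise $\eps_2\le\eps_1$.

\smallskip\noindent{\it Step 1. Priors.}
Put $\ell=\lceil\pb/p\rceil$, $k=\lceil\kappa+\ell^2L\rceil$ and $\rho=\kappa\pb/(4k\ell)$. By assumption we can form $J\ge n^{\delta/2}$ disjoint communities, each made of $k$ groups of $\ell$ nodes. Under the null, $\Pi_e=\pb$ everywhere, $P_e=Q_e=\rho$ within communities, and $P_e=Q_e=0$ elsewhere.

Under the alternative, choose a community uniformly, and choose one node uniformly from each of its groups. Perturb the links among these $k$ nodes with independent uniform signs and
\[
\eps=1\wedge c\,\ell L^{1/4}d^{-1/2}.
\]
Set $\Pi_e=p$ on the perturbed links with $\zeta_e=1$. The connection probabilities are at most $2\rho/p\le\kappa/(2k)\le1/2$. The expected degrees are at most $k\ell\rho/\pb+2k\rho/p\le\kappa$.

On the perturbed links, $\bar\Delta=\rho\eps\gamma/(2\pb)$ and $\Delta_*=\rho\eps(1+\gamma)/\pb$. Since $k\gamma/(1+\gamma)\to\infty$, inequality~\eqref{eq:mean} gives, with probability $1-o(1)$,
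\[
\op\Delta\gtrsim\kappa\eps\gamma/\ell\gtrsim\kappa\eps_2 .
\]

\noindent{\it Step 2. Second moment.}
Two independent draws from the prior choose the same community with probability $1/J$. In that case they share $O\sim\mathrm{Bin}(k,1/\ell)$ nodes. Averaging~\eqref{eq:lr} over the signs gives
\[
\chi^2\le\frac1J\,\E(\cosh s)^{O(O-1)/2}\le\frac1J\,\E e^{s^2O^2/4},\qquad s\le\frac{c^2\ell\sqrt L}{2k}.
\]
If $O\le8k/\ell$, the exponent is at most $4c^4L$. For $8k/\ell<j\le k$ we have $\P\{O=j\}\le(ek/(\ell j))^j\le e^{-j}$, and $s^2j^2/4\le j/2$ because $k\ge\ell^2L$. Thus $\chi^2\le(n^{4c^4}+3)/J$, which tends to zero for $c$ small.

\medskip\noindent{\it III. A change hidden behind busy links.}
We may assume $\Lambda\ge1$ and $\gamma\ge n^{-1/4}$, since otherwise $\eps_3\le\eps_1\vee\eps_2$.

\smallskip\noindent{\it Step 1. Priors.}
Put
\[
\rho=\frac{\kappa p}{4n},\qquad\rho_1=\frac12\Bigl(\pb\wedge\frac1T\Bigr),\qquad\vartheta=\frac{\rho_1}\pb\le\frac12,\qquad\eta=\frac\kappa{2e^3n\vartheta}.
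\]
As $\Lambda\ge1$, we have $\eta\le1/2$ and $2\rho\le\rho_1$. Under both priors, the links are independently {\it busy} with probability $\eta$ and {\it quiet} otherwise. A busy link has $\Pi_e=\pb$ and $P_e=Q_e=\rho_1$. A quiet link receives a uniform sign $\zeta_e$, with $\Pi_e=p$ if $\zeta_e=1$ and $\Pi_e=\pb$ otherwise. It has $P_e=Q_e=\rho$ under the null and is perturbed under the alternative.

The quiet links contribute at most $2n\rho/p=\kappa/2$ to each expected degree, and a busy link contributes $\vartheta$. By Chernoff's bound, a given node has more than $\kappa/(2\vartheta)$ busy links with probability at most $e^{-\kappa/\vartheta}\le n^{-2}$. So~\eqref{eq:class} holds with probability $1-o(1)$.

Apply~\eqref{eq:mean} to all nodes, with $\bar\Delta=(1-\eta)\rho\eps\gamma/(2\pb)$ and $\Delta_*=\rho\eps/p$. With probability $1-o(1)$,
\begin{equation}\label{eq:size}
\op\Delta\gtrsim\kappa\eps\gamma/(1+\gamma).
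\end{equation}

\noindent{\it Step 2. Divergence.}
The histories of the links are i.i.d. Use Lemma~\ref{lem:taylor} with $f_y=(1-y,y)$ and $r=(1-\rho_1,\rho_1)$. Here $\|\dot f\|_r^2\le2/\rho_1$ and $\|f_y-r\|_r^2\le2\rho_1\le1/T$. The laws of one history under the two priors are
\[
G_0=\eta r^{\otimes T}+(1-\eta)F_\rho,\qquad G_1=\eta r^{\otimes T}+(1-\eta)\frac{F_{\rho+\rho\eps}+F_{\rho-\rho\eps}}2 .
\]
The first-order terms cancel in $G_1-G_0$, and $G_0\ge\eta r^{\otimes T}$. Therefore
\[
n^2\chi^2(G_1,G_0)\lesssim\frac{n^2m^2\rho^4\eps^4}{\eta\rho_1^2}\lesssim\frac{d^2\eps^4}{(1+\gamma)^4\Lambda}.
\]
This is as small as required for $\eps=1\wedge c(1+\gamma)\Lambda^{1/4}d^{-1/2}$. With this choice~\eqref{eq:size} gives $\op\Delta\gtrsim\kappa\eps_3$, and the theorem follows.\qed

\section{Proof of the result for recorded missing links}

Under the assumptions of Theorem~\ref{th:recorded} we have $m\asymp T$ and $q\asymp1$. For $n$ large we also have $\kappa\ge L^2$.

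\subsection{Upper bounds}

\noindent{\it Case $z\ge C_*L$.}
Let $h=\lfloor mp/2\rfloor\asymp z$. By Chernoff's bound, a link is sampled fewer than $h$ times on one of the two sides of $\tau$ with probability at most $2e^{-mp/8}\le2n^{-3}$. If this happens for some link, accept $\mathrm H_0$. Otherwise keep the first $h$ recorded values of each link on each side. Given the matrices $\Omega^t$, these values form $h$ independent graphs with mean $\Theta^a$ and $h$ with mean $\Theta^b$. Apply $\cS(\one,\log(n/\alpha))$ to their differences. By Lemmas~\ref{lem:level} and~\ref{lem:spectral}, with $\pb=1$ and $\beta/2$ in place of $\beta$, this test has level $\alpha$ and detects $\op\Delta\ge C\sqrt{\kappa/z}$.

\medskip\noindent{\it Case $z<C_*L$.}
Take $h=h_\tau\asymp T$ and $T_0=T-4h\ge T/2$. We construct weights $a$ and $\omega$ from the $T_0$ middle matrices $\Omega^t$. We reject on $\cQ(a,x_0)\cup\cS(\omega,x)$, with $x_0,x$ as in~\eqref{eq:test}. By Lemma~\ref{lem:level} this test has level $\alpha$.

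\smallskip\noindent{\it Step 1. The Frobenius norm.}
Let $O_e$ be the number of middle times at which $e$ is sampled, and put $a_e=1/(1+O_e)$. Since $w_e\le h\Pi_e(\Theta^a_e+\Theta^b_e)$, Lemma~\ref{lem:sums} gives $\E\sum_ea_e^2w_e^2\lesssim n\kappa$.

A link satisfies $O_e\le8T\Pi_e/\beta$ with probability at least $1-\beta/8$, and then
\[
a_eg_e\ge\frac{h^2\Pi_e^2\Delta_e^2}{(1+2h\Pi_e)(1+O_e)}\gtrsim(1\wedge z)^2\Delta_e^2 .
\]
By Markov's inequality, with probability at least $1-\beta/2$ we have both $\bar U(a)\gtrsim(1\wedge z)^2\|\Delta\|_F^2$ and $\sum_ea_e^2w_e^2\lesssim n\kappa$. By Lemma~\ref{lem:quadratic}, the test has the required power unless $\|\Delta\|_F\lesssim(n\kappa)^{1/4}/(1\wedge z)$. We may thus assume that
\begin{equation}\label{eq:abs}
\op{\,|\Delta|\,}\le2\kappa\wedge\|\Delta\|_F\lesssim(1\vee z)\varphi(z).
\end{equation}

\noindent{\it Step 2. Nearly unbiased inverse probability weights.}
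Let $J=\lfloor\delta L/40\rfloor$ and $\ell=\lfloor T_0/J\rfloor\ge T/(4J)$. Take $J$ disjoint blocks of $\ell$ middle times, numbered $0,\dots,J-1$. Let $G_e$ be the position of the first time in block $0$ at which $e$ is sampled, with $G_e=\ell$ if there is none. Let $I_{e,i}$ indicate that $e$ is never sampled in block $i$. With $y_e=(1-\Pi_e)^\ell$,
\[
\Pi_e\,\E G_e=1-y_e,\qquad\E I_{e,i}=y_e\le y_0:=\exp\Bigl(-\frac{z\wedge J}{4J}\Bigr).
\]
Let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$, and define
\[
\Phi(y)=\frac{\mathsf T_J(2y/y_0-1)}{\mathsf T_J(2/y_0-1)},\qquad\frac{1-\Phi(y)}{1-y}=\sum_{j=0}^{J-1}c_jy^j .
\]
Since $z\lesssim J$, for $0\le y\le y_0$ we have
\[
|\Phi(y)|\le2e^{-2J\sqrt{1-y_0}}\le2e^{-c\sqrt{zL}}=:\epsilon_0 .
\]
On the complex circle $|y|=2$ we have $|2y/y_0-1|\le7$, and so $|\Phi(y)|\le15^J$. Cauchy's estimates give $\sum_j|c_j|\le K:=4\cdot15^J\le4n^{3\delta/40}$. Now put
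\[
\omega_e=G_e\sum_{j=0}^{J-1}c_j\prod_{i=1}^jI_{e,i}.
\]
Then $|\omega_e|\le KG_e$ and $\Pi_e\,\E\omega_e=1-\Phi(y_e)$.

\smallskip\noindent{\it Step 3. The weighted spectral statistic.}
Take a unit vector $u$ with $|u^\top\Delta u|=\op\Delta$. Since $\omega$ and $X$ are independent,
\[
\bigl|\E\,u^\top(\omega\odot X)u\bigr|\ge h\bigl(\op\Delta-\epsilon_0\op{\,|\Delta|\,}\bigr).
\]
We have $\E G_e^2\le(T/\Pi_e)\wedge(2/\Pi_e^2)$ and $\E X_e^2\le2h\Pi_e+h^2\Pi_e^2$. The entries of $\omega\odot X$ are independent, so $\Var\bigl(u^\top(\omega\odot X)u\bigr)\lesssim K^2T^2$.

With probability at least $1-1/n$, every link satisfies $G_e\le4L/\Pi_e$, and hence $\omega_e^2\le4K^2TL/\Pi_e$. Given such weights, each row sum of $\omega\odot\omega\odot S$ is a sum of independent terms in $[0,K^2T^2]$, with mean at most $8K^2T^2L\kappa$. By Lemma~\ref{lem:sums}, the threshold in $\cS(\omega,x)$ has conditional expectation at most $CKTL\sqrt\kappa$.

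By~\eqref{eq:abs} and the inequalities of Chebyshev and Markov, the test has the required power when
\[
\op\Delta\ge C\bigl[e^{-c\sqrt{zL}}(1\vee z)\varphi(z)+n^{\delta/10}\sqrt\kappa\,\bigr].
\]
As $z\le\sqrt{C_*zL}$, the factor $1\vee z$ is absorbed by decreasing $c$. We also have $\varphi(z)\gtrsim\sqrt\kappa\,n^{\delta/4}/L$, so the last term is absorbed once $c\sqrt{C_*}\le\delta/8$. This proves the upper bound in (ii).

\subsection{Lower bounds}

Use prior I of Appendix~\ref{app:lower} with $\Pi_e=p$ and $\rho=\kappa p/(2n)$. When $\Omega^t$ is observed, \eqref{eq:lr} holds with $1-\rho/p\ge1/2$ in place of $1-\rho$. The same computation gives $\cR^{\rm rec}_{n,\tau}\gtrsim\kappa\wedge\sqrt{\kappa/z}$. This proves (i). It also proves (ii) for $z\ge10^{-4}L$, since then $e^{-100\sqrt{zL}}\varphi(z)\le1\le\sqrt{\kappa/z}$. Assume now that $z<10^{-4}L$.

\smallskip\noindent{\it Step 1. Priors.}
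Put $J=\lceil3L\rceil$ and $b=L/(5T)\le1/5$, so that $p/b=5z/L\le1/4$. Let $\nu_\pm$ be the measures on $[p,b]$ given by Proposition~\ref{pr:cheb}. Let $\zeta$ be a uniform sign and, given $\zeta$, let $\xi\sim\nu_\zeta$. Using $\frac{1-s}{1+s}\ge e^{-3s}$ for $0\le s\le1/2$, we get
\begin{equation}\label{eq:match}
\E\,\zeta\xi^j=0\quad(0\le j\le J),\qquad\E\,\frac\zeta\xi\ge\frac3{8p}\,e^{-27\sqrt{zL}} .
\end{equation}

We modify prior III, taking
\[
\rho=\frac{\kappa p}{4n},\qquad\rho_1=\frac1{8T},\qquad\vartheta=\frac12,\qquad\eta=\frac\kappa{e^3n}.
\]
For $n$ large, $2\rho\le\rho_1$. Each link receives an independent copy of $(\zeta,\xi)$. A quiet link has $\Pi_e=\xi$ and a busy link has $\Pi_e=\xi+2\rho_1\le1/2$. The values of $P_e$ and $Q_e$ are assigned as before. A busy link has connection probability at most $\vartheta$, so~\eqref{eq:class} again holds with probability $1-o(1)$.

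Since $e^{-27\sqrt{zL}}\ge n^{-0.27}$, inequalities~\eqref{eq:mean} and~\eqref{eq:match} give, with probability $1-o(1)$,
\[
\op\Delta\gtrsim\kappa\eps\,e^{-27\sqrt{zL}} .
\]

\noindent{\it Step 2. Divergence.}
At each time a link is missing, absent or present. Given $\xi$, apply Lemma~\ref{lem:taylor} with
\[
f_y=(1-\xi,\ \xi-y,\ y),\qquad r=(1-\xi-2\rho_1,\ \xi+\rho_1,\ \rho_1).
\]
Here $\|\dot f\|_r^2\le2/\rho_1$ and $\|f_y-r\|_r^2\le6\rho_1\le1/T$. The laws of one history satisfy $G_0\ge\eta\,\E r^{\otimes T}$ and $G_1-G_0=(1-\eta)(R_1+R_2)$, where
\[
R_1=\rho\eps\,\E[\zeta\dot F_\rho],\qquad R_2=\E\bigl[F_{\rho+\zeta\rho\eps}-F_\rho-\zeta\rho\eps\dot F_\rho\bigr].
\]
By the joint convexity of $(s,t)\mapsto s^2/t$ and Lemma~\ref{lem:taylor},
\[
\sum\frac{R_2^2}{G_0}\lesssim\frac{m^2\rho^4\eps^4}{\eta\rho_1^2}\lesssim\frac{z^4\kappa^3\eps^4}{n^3}.
\]
Next, $f_\rho=(1,-\rho,\rho)+\xi(-1,1,0)$. So $\dot F_\rho$ is a polynomial in $\xi$, and its coefficient of degree $j$ has $\ell_1$-norm at most $2m(1+2\rho)^T(2T)^j/j!$. By~\eqref{eq:match} and $\rho T\le1$,
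\[
\sum|R_1|\lesssim\sum_{j>J}\frac{(2Tb)^j}{j!}\le\sum_{j>J}e^{-j}\lesssim n^{-3}.
\]
At each outcome, $(\sqrt{G_1}-\sqrt{G_0})^2$ is at most both $|G_1-G_0|$ and $(G_1-G_0)^2/G_0$. Use the first bound where $|R_1|\ge|R_2|$ and the second elsewhere. This gives
\[
n^2H^2(G_0,G_1)\le n^2\Bigl(2\sum|R_1|+4\sum\frac{R_2^2}{G_0}\Bigr)\lesssim\frac1n+\frac{z^4\kappa^3\eps^4}n .
\]
The choice $\eps=c\varphi(z)/\kappa$ completes the proof of Theorem~\ref{th:recorded}.\qed

\section{Auxiliary results}

\begin{proposition}[{\citealp[Theorem~1.1 with $\eps=1/2$]{BvH}}]\label{pr:BvH}
Let $G$ be a symmetric $n\times n$ matrix whose upper triangular entries are independent centered Gaussian variables with variances $b_{ij}^2$. Then
\[
\E\op G\le3\max_i\Bigl(\sum_jb_{ij}^2\Bigr)^{1/2}+14.2\,\max_{ij}|b_{ij}|\sqrt{\log n}.
\]
\end{proposition}

\begin{proposition}\label{pr:cheb}
For $0<p<b$ and $J\ge0$, there are probability measures $\nu_+,\nu_-$ on $[p,b]$ whose moments agree up to order $J$ and such that
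\[
\frac12\int\frac{d(\nu_+-\nu_-)(\xi)}\xi=\frac{b-p}{2pb}\biggl(\frac{\sqrt b-\sqrt p}{\sqrt b+\sqrt p}\biggr)^J .
\]
\end{proposition}

\begin{proof}
By Chebyshev's formula \citep[Section~2.11]{Timan}, the right side is the uniform distance on $[p,b]$ from $1/\xi$ to the polynomials of degree at most $J$. By the Hahn--Banach theorem, it equals the integral of $1/\xi$ against a signed measure of total mass one in absolute value that annihilates these polynomials. Take twice its positive and negative parts.
\end{proof}

\begin{lemma}\label{lem:sums}
If $N$ is a sum of independent Bernoulli variables and $\E N=\lambda>0$, then
\[
\P\{N=0\}\le e^{-\lambda},\qquad\E(1+N)^{-1}\le1/\lambda,\qquad\E(1+N)^{-2}\le2/\lambda^2 .
\]
If each of at most $n^2$ variables $N_i$ is a sum of independent $[0,1]$-valued variables with $\E N_i\le\lambda$, then $\E\max_iN_i\le2\lambda+2\log n$.
\end{lemma}

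\begin{proof}
For $0\le s\le1$ we have $\E s^N\le e^{-\lambda(1-s)}$. The first bound is the case $s=0$. For the other two, integrate against $ds$ and $(1-s)\,ds$, and use $(1+N)^{-2}\le2/((N+1)(N+2))$. Finally, $\E\max_iN_i\le\log\sum_i\E e^{N_i}\le2\log n+(e-1)\lambda$.
\end{proof}

\end{document}
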